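\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\EI}{\mathbb{E}\!\int}
\newcommand{\WEL}{\mathrm{WEL}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{One Deviation Suffices: A Short Proof of the $4/3$ Bound\\ for Strategic Storage under Linear Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Nie and Skoulakis proved that, under linear prices, a profit-maximizing battery achieves at least three quarters of the optimal reduction in generation cost. Their bound is tight, and it holds for any stochastic demand and any convex set of policies that allows idling. We give a simpler proof. It tests the battery against one deviation, three quarters of the planner's schedule, and then reads the constant off a parabola. The same two steps prove the other upper bounds of their paper. First, for the price $\alpha z^d$ with $d$ a positive integer, deterministic demand and no structural constraints, they give the exact Price of Anarchy $1/(1-(d/(d+1))^{d+1})$. This replaces the separate proofs of the bounds $2$ and $27/19$, and confirms a conjecture of those authors. Second, they give the known ratio $(n+1)^2/(n(n+2))$ for $n$ identical batteries with uncoupled strategy sets under linear prices.
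\end{abstract}

\section{Introduction}

A battery lowers the cost of generating electricity by moving energy from cheap hours to expensive ones. A large battery also narrows the price spread from which it earns its income, so a private owner may trade less than a planner would. The Price of Anarchy (PoA) measures the resulting loss: it is the planner's cost saving divided by the saving under private operation.

Anunrojwong, Balseiro, Besbes and Xu~\cite{ABBX} bounded this ratio by $4/3$ in a discrete-time market with linear supply, where they could compute both policies explicitly. Jiang, Nie and Skoulakis~\cite{JNS} then showed that $4/3$ is the exact worst case for linear prices in continuous time, with arbitrary stochastic demand and convex constraints. This is their main theorem, and we know of no other proof in that generality. They express both objectives in an inner product space, derive a variational inequality, apply it to two test policies, and combine the results with suitable weights until a squared norm appears. For monomial prices and two-level demand they use different and much longer arguments, which leave the exact ratio open for degrees above two.

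We show that the constraints and the randomness can be removed in one step. What remains is a comparison of two numbers at a single instant, and for linear prices this comparison is immediate.

\subsection{Our Contribution}

For linear prices, we reprove $\PoA=4/3$ in the full generality of~\cite{JNS} (Theorem~\ref{thm:linear}). Charge every unit of energy at the marginal revenue of the private battery. The charge on the private schedule is at least $3/4$ of the charge on the planner's, because $3/4$ of the planner's schedule is a feasible deviation. Net of the charge, welfare at each instant is a parabola through the origin. The private battery stands halfway to the vertex, and hence at $3/4$ of the height. Adding the two parts proves the bound.

For prices $\alpha z^d$ with $d$ a positive integer, deterministic demand and no structural constraints, we prove that the PoA equals $1/(1-(d/(d+1))^{d+1})$ (Theorem~\ref{thm:mono}). The parabola is replaced by one scalar inequality. The result contains Theorems~6, 7 and~11 of~\cite{JNS}, and its upper bound replaces their Appendices~D--H. It also proves their conjecture that this value is exact for two-level demand.

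For $n$ identical batteries with uncoupled strategy sets and linear prices, the parabola gives the ratio $(n+1)^2/(n(n+2))$ of~\cite[Theorem~12]{JNS} with no potential function (Theorem~\ref{thm:n}). No proof below relies on a result of~\cite{JNS}, although the extremal examples are taken from there.

\subsection{Other Related Works}

\noindent\textbf{Monopoly and Cournot markets.} It is a textbook fact that a monopolist with linear demand and constant marginal cost realizes $3/4$ of the available surplus. Our parabola is that fact. Anderson and Renault~\cite{AR} give surplus bounds that depend on the curvature of demand. Kluberg and Perakis~\cite{KP} compare the surplus of competing and colluding multi-product firms with the optimum under production constraints.

\noindent\textbf{Linearization.} Replacing a convex cost by a linear one, with its equilibrium slope, is a standard way to bound efficiency loss; see Johari and Tsitsiklis~\cite{JT} and Tsitsiklis and Xu~\cite[Proposition~6]{TX}. Our charge applies this idea to the constraint set.

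\noindent\textbf{Pointwise proofs.} Correa, Schulz and Stier-Moses~\cite{CSS} simplified the $4/3$ bound for selfish routing by combining a variational inequality with a comparison of areas on each edge. Local smoothness~\cite{RS} is a general framework of the same kind. We follow this pattern, with a scaled copy of the optimum as the deviation.

\section{Model and Notations}

\subsection{Market Model}

We use the model of~\cite{JNS}. Demand is a stochastic process $D(t)\in[0,1]$ for $t\in[0,1]$. A policy is a process $B(t)$, positive when the battery discharges, and all processes are jointly measurable in time and scenario. Let $\mathcal B$ be the set of policies that depend only on the demand observed so far and that almost surely satisfy
\[
0\le D(t)-B(t)\le 1\quad\text{for all }t,
\qquad\qquad
\int_0^1 B(t)\di t=0 .
\]
The last condition is called periodicity. Structural constraints, such as limits on power, capacity or ramping, form a further set $\Omega$. The feasible set $K=\mathcal B\cap\Omega$ is assumed to be \emph{convex and to contain $0$}.

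We abbreviate $\mathbb E[\int_0^1 f(t)\di t]$ to $\EI f$, and we identify policies that agree almost everywhere. Policies are bounded, so all integrals below are finite.

\subsection{Pricing, Welfare, and Efficiency Metrics}

At net demand $z$ the price is $P(z)$, where $P$ is increasing and non-negative, and the generation cost is $G(z)=\int_0^zP(s)\di s$. At a given time and in a given scenario, discharging at rate $B$ saves
\[
w(B)=G(D)-G(D-B).
\]
The planner and the private battery maximize over $K$, respectively,
\[
\WEL(B)=\EI w(B)
\qquad\text{and}\qquad
\REV(B)=\EI B\,P(D-B).
\]
As in~\cite{JNS}, both maxima are assumed to be attained.

The PoA of an instance $(D,P,\Omega)$ is the supremum of $\max_K\WEL/\WEL(X)$ over all revenue maximizers $X$. Here $0/0$ counts as $1$, and any other ratio with a non-positive denominator counts as $\infty$. The PoA of a class is the supremum over its instances. Since $\max_K\WEL\ge\WEL(0)=0$, the bound $\PoA\le1/c$ for a constant $c\in(0,1]$ follows, degenerate cases included, once
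\[
\WEL(X)\ge c\,\WEL(Y)\qquad\text{for every revenue maximizer $X$ and every $Y\in K$.}
\]

\section{Linear Price Functions}
\label{sec:linear}

\begin{theorem}[{\cite[Theorem~1]{JNS}}]
\label{thm:linear}
Let $\mathcal I_{\mathrm{lin}}$ be the class of all instances with $P(z)=az+b$, where $a>0$ and $b\ge0$. Then $\PoA(\mathcal I_{\mathrm{lin}})=4/3$.
\end{theorem}

\begin{proof}
Let $X$ maximize revenue, let $Y\in K$, and let $M=P(D)-2aX$ be the marginal revenue at $X$. The segment from $X$ to $\frac34Y$ lies in $K$. Revenue along it is a quadratic polynomial whose initial slope, $\EI M(\frac34Y-X)$, cannot be positive. Thus
\begin{equation}
\label{eq:deviation}
\EI MX\;\ge\;\tfrac34\,\EI MY .
\end{equation}
At each time and in each scenario, $w(B)=P(D)B-\frac a2B^2$, so $w(B)-MB=\frac a2B(4X-B)$. This parabola in $B$ has maximum $2aX^2$, and at $B=X$ it equals $\frac32aX^2$. Thus
\begin{equation}
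\label{eq:pointwise}
w(X)-MX\;\ge\;\tfrac34\,\bigl(w(Y)-MY\bigr).
\end{equation}
Integrating \eqref{eq:pointwise} and adding \eqref{eq:deviation} gives $\WEL(X)\ge\frac34\WEL(Y)$.

For tightness, take $P(z)=z$, no structural constraints, and $D=1$ on $[0,\frac12]$ and $D=0$ afterwards. Put $\widetilde D=D-\frac12$. By periodicity, $\REV(B)=\int B(\widetilde D-B)$ and $\WEL(B)=\int B(\widetilde D-\frac12B)$. The integrands are maximized pointwise by the feasible policies $\widetilde D/2$ and $\widetilde D$, whose welfare values are $3/32$ and $1/8$.
\end{proof}

\begin{remark}
The proof in~\cite{JNS} also rests on first-order optimality. Inequality~\eqref{eq:deviation} is a weighted average of the two inequalities used there, which test $X$ against the social optimum and against $0$. With the single test policy $\frac34Y$, there is no combination to find and no expansion of inner products to carry out. The upper bound also makes no use of periodicity. Most usefully, the constant now comes from the statement~\eqref{eq:pointwise} about real numbers, so the argument is not tied to quadratic objectives.
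\end{remark}

\section{Non-Linear Price Functions}
\label{sec:mono}

General convex prices admit no finite bound~\cite[Theorem~3]{JNS}, so we turn to monomials. Fix a positive integer $d$ and put
\[
\kappa=\Bigl(\frac d{d+1}\Bigr)^{d+1}<\frac1e .
\]

\begin{definition}
Both of the following classes have deterministic demand and price $P(z)=\alpha z^d$ with $\alpha>0$.
\begin{itemize}
\item In $\mathcal I_{d,\mathrm{det}}$, the demand is arbitrary and $K=\mathcal B$.
\item In $\mathcal I_{d,\mathrm{step}}$, the benchmark of~\cite{JNS}, the demand is constant on $[0,t_1]$ and on $(t_1,1]$ for some $t_1$, and $K$ consists of the policies in $\mathcal B$ that are constant on these two intervals.
\end{itemize}
\end{definition}

\begin{theorem}
\label{thm:mono}
For every positive integer $d$, both $\mathcal I_{d,\mathrm{det}}$ and $\mathcal I_{d,\mathrm{step}}$ have $\PoA=1/(1-\kappa)$.
\end{theorem}

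The value is $4/3$ for $d=1$ and $27/19$ for $d=2$, and it is always below $e/(e-1)<2$. Scaling $P$ does not change the ratio, so we take $\alpha=1$.

\subsection{Upper Bound}

The first lemma says that the marginal revenue is non-negative. The second is the analogue of~\eqref{eq:pointwise}. They are proved in Appendices~\ref{app:cap} and~\ref{app:scalar}.

\begin{lemma}
\label{lem:cap}
In both classes, every revenue maximizer satisfies $X\le D/(d+1)$ almost everywhere.
\end{lemma}

\begin{lemma}
\label{lem:scalar}
Let $D\ge0$, $x\le D/(d+1)$ and $y\le D$ be real numbers, and let $m=(D-x)^{d-1}(D-(d+1)x)$. Then, for $P(z)=z^d$,
\[
w(x)-mx\;\ge\;(1-\kappa)\bigl(w(y)-my\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mono}, upper bound]
Let $X$ maximize revenue and let $Y\in K$. The marginal revenue at $X$ is $M=(D-X)^{d-1}(D-(d+1)X)$. Revenue along the feasible segment from $X$ to $(1-\kappa)Y$ is a polynomial with non-positive initial slope, so $\int MX\ge(1-\kappa)\int MY$. By Lemmas~\ref{lem:cap} and~\ref{lem:scalar}, $w(X)-MX\ge(1-\kappa)(w(Y)-MY)$ almost everywhere. Integrating and adding gives $\WEL(X)\ge(1-\kappa)\WEL(Y)$.
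\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:mono}, lower bound]
Following~\cite[Theorem~11]{JNS}, let $D=1$ on $[0,\varepsilon]$ and $D=0$ afterwards, where $0<\varepsilon<1$. In either class, the feasible policy $D-\varepsilon$ has welfare $\varepsilon G(1)(1-\varepsilon^d)$, which is optimal by Jensen's inequality.

A revenue maximizer $X$ exists in both classes. In $\mathcal I_{d,\mathrm{step}}$ this follows from compactness. In $\mathcal I_{d,\mathrm{det}}$, the modification in Appendix~\ref{app:cap} brings any policy into the range $B\le D/(d+1)$ without loss of revenue. There $B(D-B)^d$ is concave in $B$, so averaging over each of the two intervals loses no revenue either. Hence a best two-level policy is optimal.

Lemma~\ref{lem:cap} gives $G(D-X)\ge\kappa\,G(D)$, so $\WEL(X)\le(1-\kappa)\,\varepsilon G(1)$. Therefore $\PoA\ge(1-\varepsilon^d)/(1-\kappa)$, and we let $\varepsilon\to0$.
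\end{proof}

\section{Extension to Multiple Batteries}
\label{sec:multi}

\subsection{Setup and Nash Equilibrium}

Let $P(z)=az+b$ for all real $z$, with $a>0$ and $b\ge0$. Each of $n$ batteries chooses a policy $X_i\in K$. With $S=\sum_iX_i$, battery $i$ earns $\EI X_i\,P(D-S)$, and the welfare is $\WEL(S)$. A profile is a pure Nash equilibrium if no battery gains by switching to another policy in $K$. As in~\cite[Definition~3]{JNS}, the strategy sets are uncoupled: no joint bound on net demand restricts the deviations.

A planner who controls all batteries can reach exactly the aggregates in $K+\dots+K=nK$. The PoA compares the planner's best welfare with the welfare at equilibrium.

\subsection{Efficiency at Equilibrium}

\begin{theorem}[{cf.\ \cite[Theorem~12]{JNS}}]
\label{thm:n}
This game has at most one pure Nash equilibrium, and any equilibrium is symmetric. One exists if $K$ is closed in $L^2$. Over all linear instances with an equilibrium, $\PoA=(n+1)^2/(n(n+2))$.
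\end{theorem}

\begin{proof}
Each payoff is a concave quadratic in the battery's own policy, with marginal revenue $M_i=P(D)-aS-aX_i$. A profile is therefore an equilibrium if and only if $\EI M_i(X_i-Z)\ge0$ for all $i$ and all $Z\in K$. Testing $i$ against $X_j$ and $j$ against $X_i$, and adding, gives $-a\,\EI(X_i-X_j)^2\ge0$. So $X_i=S/n$ for every $i$.

Put $U=\frac{n+1}nS$ and $M=P(D)-aU$. For symmetric profiles, the equilibrium condition reads
\begin{equation}
\label{eq:equilibrium}
\EI MS\;\ge\;\EI MZ\qquad\text{for all }Z\in nK .
\end{equation}
This says that $S$ is the point of the convex set $nK$ nearest in $L^2$ to $\frac{n}{a(n+1)}P(D)$. There is at most one such point, and there is one if $K$ is closed.

The parabola is now $w(B)-MB=\frac a2\bigl(U^2-(U-B)^2\bigr)$. Since $U-S=U/(n+1)$, its value at $B=S$ is $c=1-1/(n+1)^2$ times its maximum. Hence $w(S)-MS\ge c\,(w(Y)-MY)$ for every $Y\in nK$. Integrating and adding \eqref{eq:equilibrium} with $Z=cY$ gives $\WEL(S)\ge c\,\WEL(Y)$.

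In the example of Section~\ref{sec:linear}, the profile $X_i=\widetilde D/(n+1)$ has $M\equiv\frac12$, so it satisfies \eqref{eq:equilibrium} by periodicity. Its welfare is $c/8$, while the planner obtains $1/8$ from the aggregate $\widetilde D$.
\end{proof}

\section{Discussion and Future Research Directions}

All three upper bounds add a first-order condition, tested at a scaled copy of the optimum, to an inequality for a market with constant marginal cost. For linear prices that inequality holds whatever the sign of the marginal revenue, which is why the constraints and the randomness play no role.

For monomials we needed the marginal revenue to be non-negative. Lemma~\ref{lem:cap} is the only place where the upper bound uses deterministic demand and the absence of structural constraints. The bound $1/(1-\kappa)$ therefore holds in any monomial instance whose revenue maximizers satisfy $X\le D/(d+1)$. We have not determined the worst case without this condition, nor the ratio for several batteries under non-linear prices.

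\appendix

\section{Proof of Lemma~\ref{lem:cap}}
\label{app:cap}

The revenue rate $B(D-B)^d$ has derivative $(D-B)^{d-1}(D-(d+1)B)$. It therefore increases for $B\le D/(d+1)$ and strictly decreases on $[D/(d+1),D]$.

Suppose that a feasible policy $X$ exceeds $D/(d+1)$ on a set of positive measure. Write $X=X^+-X^-$ for its positive and negative parts, and let
\[
\widehat X=\min\Bigl\{X^+,\frac D{d+1}\Bigr\}-\theta X^- ,
\]
where $\theta\in[0,1)$ is chosen so that $\int\widehat X=0$. This is possible because $\int X^-=\int X^+>0$. The policy $\widehat X$ lies pointwise between $0$ and $X$, and it is two-level if $X$ and $D$ are, so it is feasible. Its revenue rate is at least that of $X$ everywhere, and strictly larger where $X>D/(d+1)$. Hence $X$ does not maximize revenue. \qed

\section{Proof of Lemma~\ref{lem:scalar}}
\label{app:scalar}

Put $N=D-x$. Then $N\ge dD/(d+1)$ and $m=N^{d-1}((d+1)N-dD)\ge0$. Let $u=m^{1/d}$ and
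\[
H(z)=\int_u^z(s^d-m)\di s ,
\]
so that $H\ge0$ on $[0,\infty)$. We have $w(x)-mx=H(D)-H(N)$ and $w(y)-my=H(D)-H(D-y)\le H(D)$. It thus suffices to prove that $H(N)\le\kappa H(D)$.

If $m=0$, then $N=dD/(d+1)$ and $H(z)=z^{d+1}/(d+1)$, so equality holds.

Let $m>0$, which forces $N>0$. The function
\[
\Delta(z)=\frac{(d+1)z-mz^{1-d}}d\qquad(z>0)
\]
is increasing, with $\Delta(u)=u$ and $\Delta(N)=D$. For $z$ between $u$ and $N$, the ratio $t=\Delta(z)/z$ therefore lies in $[0,1+1/d]$. From $m=z^d(d+1-dt)$ we obtain
\[
\Delta'(z)=d+1-(d-1)t,
\qquad
\Delta(z)^d-m=(z^d-m)\Bigl(1+\frac1d\sum_{j=0}^{d-1}t^j\Bigr).
\]
The substitution $s=\Delta(z)$ now gives
\[
H(D)=\int_u^N g(t)\,(z^d-m)\di z,
\qquad
g(t)=\bigl(d+1-(d-1)t\bigr)\Bigl(1+\frac1d\sum_{j=0}^{d-1}t^j\Bigr).
\]
Expanding, $d\cdot g(t)=(d+1)^2+2\sum_{j=1}^{d-1}t^j-(d-1)(d\cdot t+t^d)$. Since $2\sum_{j=1}^{d-1}j=d(d-1)$,
\[
d\cdot g'(t)=2\sum_{j=1}^{d-1}j\,\bigl(t^{j-1}-1-t^{d-1}\bigr)\le0\qquad\text{for }t\ge0,
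\]
because $t^{j-1}\le\max\{1,t^{d-1}\}$. So on $[0,1+1/d]$ we have $g(t)\ge g(1+1/d)=(1+1/d)^{d+1}=1/\kappa$. Between $u$ and $N$, the factor $z^d-m$ has the sign of $N-u$. Whichever of $u$ and $N$ is larger, it follows that
\[
H(D)\;\ge\;\frac1\kappa\int_u^N(z^d-m)\di z=\frac{H(N)}\kappa ,
\]
as required. \qed

\end{document}
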